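# Locally Ideal Representations of Discrete Variables Need Linearly Many Inequalities in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adams and Henry showed that a discrete variable with $n$ values has a locally ideal mixed 0-1 representation with $\lceil\log_2 n\rceil$ binary variables and $n$ inequalities. We prove that this number of inequalities is optimal in the worst case, up to a factor of two. For an explicit set of $n$ very rapidly growing integers, every locally ideal representation has at least $n/2$ inequalities, whatever encoding, auxiliary variables and equations it uses. Linear lower bounds follow for functions of a discrete variable and for graphs of piecewise linear functions.

For products of $m$ functions with domains of sizes $n_1,\dots,n_m$, we consider representations in which the binary variables determine the continuous ones, as they do in the Adams–Henry linearization. In this class, local idealness requires $n_1\cdots n_m/2$ inequalities in the worst case, so listing all combinations is optimal within a factor of two.

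The method also gives polytopes of extension complexity $O(\sqrt n\log n)$ whose extensions without hidden vertices all have size at least $n/2$.

*Key words:* integer programming; locally ideal formulations; extended formulations; lower bounds.

---

## 1. Introduction

Let $x$ be restricted to a set $S=\{\theta_1,\dots,\theta_n\}$ with $\theta_1<\dots<\theta_n$, and let $\boldsymbol v_j$ be the vector of base-2 digits of $j-1$. Adams and Henry (2012) model this restriction by

$$
x=\sum_{j=1}^n\theta_j\lambda_j,\qquad \boldsymbol u=\sum_{j=1}^n\boldsymbol v_j\lambda_j,\qquad \sum_{j=1}^n\lambda_j=1,\qquad \boldsymbol\lambda\ge\boldsymbol 0,\qquad \boldsymbol u\text{ binary}. \tag{1}
$$

Every extreme point of the continuous relaxation of (1) has $\boldsymbol u$ binary, so the system is *locally ideal*. From scaled copies of (1) they build a linearization of a product $\prod_{\ell=1}^m f_\ell(x_\ell)$, where $x_\ell$ has $n_\ell$ values. It has $O(n_1+\dots+n_m)$ inequalities, and they show by example that it need not be locally ideal.

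Their motivating question is how economically an arbitrary discrete variable, and a product of functions of such variables, can be represented. System (1) has few binary variables, but it still spends one inequality on each value. Must every locally ideal representation be this large? And what does it cost to keep local idealness for products?

We use the following definitions. A *representation* of a bounded set $X$ is a polyhedron $Q$ in variables $(\boldsymbol x,\boldsymbol u,\boldsymbol z)$, on which $\boldsymbol 0\le\boldsymbol u\le\boldsymbol 1$, such that

$$
X=\{\boldsymbol x:(\boldsymbol x,\boldsymbol u,\boldsymbol z)\in Q\text{ for some binary }\boldsymbol u\text{ and some }\boldsymbol z\}.
$$

The vectors $\boldsymbol u$ and $\boldsymbol z$ may have any length, the coefficients may be any real numbers, and several binary vectors may encode the same point.

- The *size* is the number of inequalities describing $Q$, including sign restrictions and bounds. Equations are not counted.
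- The representation is *locally ideal* if $Q$ has an extreme point and $\boldsymbol u$ is binary at every extreme point.
- It is *determined* if each binary $\boldsymbol u$ extends to at most one point of $Q$.

We prove three results.

1. For $n\ge4$ and $\theta_j=2^{n^{2j}}$, every locally ideal representation of $S$ has size at least $n/2$ (Theorem 2).
2. For all $n_1,\dots,n_m\ge2$ there are functions whose product has no determined, locally ideal representation of size less than $n_1\cdots n_m/2$ (Theorem 3 and Corollary 1).
3. Requiring the extreme points of an extended formulation to project to extreme points can raise its size from $O(\sqrt n\log n)$ to at least $n/2$ (Theorem 4).

Earlier lower bounds are of different kinds. Vielma (2018) bounds the size of ideal formulations over all binary encodings, but without auxiliary continuous variables. Lubin et al. (2022) bound the number of integer variables. When auxiliary variables are allowed, the parameter count of Fiorini et al. (2012) applies. A system of size $r$ depends on $O(r^2)$ numbers, so algebraically independent $\theta_j$ force $r=\Omega(\sqrt n)$. We know of no larger earlier bound for a single discrete variable.

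Our proofs compare the magnitudes of slacks at the feasible points. Grouping slacks into layers by magnitude goes back to Vavasis and Ye (1996), and Allamigeon et al. (2018) use widely separated scales to obtain lower bounds for interior point methods. What we add is that local idealness limits how many scales a given set of inequalities can support.

## 2. Locally Ideal Representations of Discrete Variables and Functions

This section proves a bound for general polyhedra and then applies it to representations. Fix $n\ge2$. Let $Q$ be a polyhedron with an extreme point, described by equations and by inequalities $s_i\ge0$ for $i=1,\dots,r$. Write $\boldsymbol s(\rho)\in\mathbb R^r$ for the vector of slacks at a point $\rho$.

Let $F$ be the convex hull of a nonempty set of extreme points of $Q$. Call $F$ *isolated* if there is an affine function $d$ such that $0\le d\le n$ on $Q$, $d=0$ on $F$, and $d\ge1$ at every extreme point outside $F$. In a locally ideal representation, $F$ will consist of the extreme points with a given binary vector, and $d$ will be a Hamming distance.

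The following rounding property is the only way in which isolation is used.

**Observation.** *Let $F$ be isolated, let $\rho\in F$, and let $\rho_1,\dots,\rho_q\in Q$. Suppose that*

$$
\boldsymbol\sigma=\boldsymbol s(\rho)+\sum_a\varepsilon_a\boldsymbol s(\rho_a)\ge\boldsymbol0,\qquad\text{where }\sum_a|\varepsilon_a|\le\frac1{4n}.
$$

*Then some $\rho'\in F$ has $\boldsymbol s(\rho')\le2\boldsymbol\sigma$.*

*Proof.* Put $T=1+\sum_a\varepsilon_a\ge3/4$ and $\zeta=(\rho+\sum_a\varepsilon_a\rho_a)/T$. This affine combination satisfies the equations and has slack vector $\boldsymbol\sigma/T$, so it lies in $Q$. Also $Td(\zeta)\le1/4$.

Write $\zeta$ as a convex combination of extreme points plus a recession direction. Since $d$ is bounded on $Q$, it is constant along that direction. The extreme points in $F$ therefore have total weight at least $1-d(\zeta)$. Let $\rho'$ be their weighted average. All other terms contribute nonnegative slack, so

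$$
\boldsymbol\sigma\ge T(1-d(\zeta))\,\boldsymbol s(\rho')\ge\tfrac12\boldsymbol s(\rho').\qquad\square
$$

**THEOREM 1.** *Let $F_1,\dots,F_n$ be isolated, and let $y$ be an affine function that is nonnegative on $Q$. Suppose that $L_j\le y\le U_j$ on $F_j$, where*

$$
U_1\ge24n^3\qquad\text{and}\qquad L_j\ge U_{j-1}^{\,n^2}\quad\text{for }j=2,\dots,n.
$$

*Then $r\ge n/2$.*

The proof visits $F_n,F_{n-1},\dots,F_2$ while maintaining an ordered partition of the inequalities into blocks. A block is marked when points already visited allow us to decrease its slacks without violating any other inequality. Each visit either marks a block or splits one.

*Proof of Theorem 1.* Suppose that $2r\le n-1$. We ignore any slack that vanishes on all of $F_1,\dots,F_n$, since it vanishes on every combination formed below. This can only decrease $r$.

Let $\mathcal B$ be the set of vectors $\sum_a\varepsilon_a\boldsymbol s(\rho_a)$ with $\rho_a\in F_1\cup\dots\cup F_n$ and $\sum_a|\varepsilon_a|\le1$. It is convex and symmetric about the origin.

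*Step 1: Scaling.* Let $\rho_{ij}$ maximize $s_i$ over $F_j$. The vector

$$
\sum_{i=1}^r\sum_{j=1}^n\frac{\boldsymbol s(\rho_{ij})}{n^2U_j} \tag{2}
$$

is positive and belongs to $\mathcal B$. Rescale the inequalities so that it becomes the all-ones vector $\boldsymbol1$. Then every slack is at most $n^2U_j$ on $F_j$.

By Farkas' lemma, $y=c_0+\sum_ic_is_i$ on $Q$ with all coefficients nonnegative. Evaluating on $F_1$ gives $c_0\le U_1$, and (2) gives

$$
\sum_{i=1}^r c_i\le\sum_{i,j}\frac{y(\rho_{ij})}{n^2U_j}\le1 .
$$

Consequently,

$$
L_j-U_1\le\max_i s_i(\rho)\le n^2U_j\qquad\text{for all }\rho\in F_j. \tag{3}
$$

*Step 2: Chains.* A *chain of strength $H$* is an ordered partition $(D_1,\dots,D_h)$ of $\{1,\dots,r\}$ into nonempty blocks, some of them *marked*, with two properties.

- **(P)** For each block $D$ there is a nonnegative $\boldsymbol p\in\mathcal B$ with $p_i\ge H$ on the blocks before $D$, and $p_i\le1$ on $D$ and the blocks after it.
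- **(G)** For each marked block $D$ there is a $\boldsymbol g\in\mathcal B$ with $g_i\le1$ before $D$, $g_i\ge H$ on $D$, and $|g_i|\le1$ after $D$.

The *score* of a chain is the number of blocks plus the number of marked blocks. It is at most $2r$. A single unmarked block, with $\boldsymbol p=\boldsymbol0$, is a chain of every strength and has score 1.

Put $H_j=8n^3U_j$. We show that for $j\ge2$, any chain of strength $H_j$ yields a chain of strength $H_{j-1}$ with a larger score. Applying this for $j=n,\dots,2$ produces a score of at least $n>2r$, which is the desired contradiction.

*Step 3: Choosing a block.* Fix $j\ge2$ and a chain of strength $H_j$. Let $R=3H_{j-1}$, so that $4\le R\le U_{j-1}^2$. Since $2r\le n-1$, we have $2r(r+2)\le n^2-1$. Hence

$$
R^{r(r+2)}\le U_{j-1}^{\,n^2-1}\le L_j-U_1. \tag{4}
$$

For $a=1,\dots,h+1$ define

$$
\mu_a=\min_{\rho\in F_j}\ \max\bigl(\{1\}\cup\{s_i(\rho):i\in D_a\cup\dots\cup D_h\}\bigr).
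$$

Then $\mu_{h+1}=1$, while $\mu_1\ge R^{r(r+2)}$ by (3) and (4). As $h\le r$, some $a$ satisfies

$$
\mu_a\ge R^{r+2}\mu_{a+1}. \tag{5}
$$

Write $D=D_a$ and $\mu=\mu_{a+1}$. Choose $\rho\in F_j$ whose slacks after $D$ are all at most $\mu$.

*Step 4: Subtraction in a marked block.* If $D$ is unmarked, go to Step 5. Otherwise take $\boldsymbol g$ from (G) and set

$$
\lambda=\min_{i\in D}\frac{s_i(\rho)}{g_i},\qquad \boldsymbol\sigma=\boldsymbol s(\rho)-\lambda\boldsymbol g+\lambda\boldsymbol1 .
$$

By (3), $0\le\lambda\le n^2U_j/H_j=1/(8n)$. The vector $\boldsymbol\sigma$ is nonnegative on $D$ by the choice of $\lambda$, and elsewhere because $g_i\le1$. One of its entries in $D$ equals $\lambda$, and its entries after $D$ are at most $\mu+2\lambda\le2\mu$.

Both $\boldsymbol g$ and $\boldsymbol1$ lie in $\mathcal B$, and $2\lambda\le1/(4n)$. The Observation therefore gives $\rho'\in F_j$ with $\boldsymbol s(\rho')\le2\boldsymbol\sigma$. Replace $\rho$ by $\rho'$.

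*Step 5: Finding a gap.* In both cases we now have a point $\rho\in F_j$ such that:

1. every slack after $D$ is at most $R\mu$;
2. if $D$ is marked, some slack in $D$ is at most $R\mu$;
3. some slack in $D$ is at least $R^{r+2}\mu$.

The third statement follows from the first, inequality (5) and the definition of $\mu_a$.

One of the $r+1$ open intervals $(R^e\mu,R^{e+1}\mu)$, for $e=1,\dots,r+1$, contains no entry of $\boldsymbol s(\rho)$. Let $\tau$ be its left endpoint, and partition $D$ into

$$
D'=\{i\in D:s_i(\rho)\ge R\tau\},\qquad D''=\{i\in D:s_i(\rho)\le\tau\}.
$$

The set $D'$ is nonempty. If $D$ was marked, then $D''$ is nonempty too.

*Step 6: The new chain.* Replace $D$ by the marked block $D'$, followed by the unmarked block $D''$ if it is nonempty. If $D$ was unmarked, the number of marked blocks increases. If $D$ was marked, that number is unchanged and the number of blocks increases. In both cases the score increases.

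All other blocks keep their vectors. Let $\boldsymbol p$ be the old vector (P) for $D$. It also serves as (P) for $D'$. Define two members of $\mathcal B$ by

$$
\boldsymbol p''=\tfrac12\bigl(\boldsymbol s(\rho)/\tau+\boldsymbol p\bigr),\qquad
\boldsymbol g'=\tfrac12\bigl(\boldsymbol s(\rho)/\tau-\boldsymbol p\bigr).
$$

Using $\tau\ge1$ and $s_i(\rho)\le n^2U_j\le H_j$, their entries satisfy the following bounds.

| | Before $D'$ | On $D'$ | After $D'$ |
|---|---|---|---|
| $p''_i$ | $\ge H_j/2$ | $\ge R/2$ | in $[0,1]$ |
| $g'_i$ | $\le0$ | $\ge(R-1)/2$ | in $[-\tfrac12,\tfrac12]$ |

Both $H_j/2$ and $(R-1)/2$ are at least $H_{j-1}$. Thus $\boldsymbol p''$ gives (P) for $D''$ and $\boldsymbol g'$ gives (G) for $D'$, at strength $H_{j-1}$. $\square$

To apply Theorem 1, consider sequences with

$$
\theta_1\ge24n^3,\qquad \theta_j\ge\theta_{j-1}^{\,n^2}\quad(j\ge2). \tag{6}
$$

For $n\ge4$, the integers $\theta_j=2^{n^{2j}}$ satisfy (6).

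**THEOREM 2.** *Suppose that (6) holds. Every locally ideal representation of any of the following sets has size at least $n/2$:*

*(a) the set $S=\{\theta_1,\dots,\theta_n\}$;*

*(b) the graph of any function on an $n$-point domain whose values are $\theta_1,\dots,\theta_n$;*

*(c) the graph of the piecewise linear function with $2n-1$ pieces that interpolates $(1,\theta_1),\dots,(2n,\theta_{2n})$.*

*Proof of Theorem 2.* Let $Q$ be a locally ideal representation of size $r<n/2$. Let $y$ be the variable $x$ in (a), and the function value in (b) and (c).

A recession direction of $Q$ does not change $\boldsymbol u$, which is bounded. It then cannot change $y$, because the represented set is bounded. Since $y>0$ at every extreme point, $y\ge0$ on $Q$.

Because $Q$ has an extreme point, its dimension is at most $r$. Some set $J$ of at most $r$ coordinates of $\boldsymbol u$ therefore determines all of $\boldsymbol u$ on $Q$. For a binary vector $\boldsymbol v$ that occurs in $Q$, put

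$$
d_{\boldsymbol v}=\sum_{k\in J:\,v_k=0}u_k+\sum_{k\in J:\,v_k=1}(1-u_k). \tag{7}
$$

This function lies in $[0,r]$ on $Q$ and vanishes exactly on the face $\boldsymbol u=\boldsymbol v$. By local idealness it is at least 1 at every extreme point outside that face. The extreme points of the face thus span an isolated set.

For (a) and (b), choose a binary vector that encodes a point with $y=\theta_j$, and let $F_j$ be the corresponding isolated set. The face is convex and $y$ takes finitely many values on it, so $y=\theta_j$ throughout. Theorem 1 applies with $L_j=U_j=\theta_j$.

For (c), choose a binary vector that encodes the midpoint of the piece over $[2j-1,2j]$. Its face projects to a convex subset of the graph. The slopes are strictly increasing, so this subset lies within that piece. Theorem 1 applies with $L_j=\theta_{2j-1}$ and $U_j=\theta_{2j}$.

In each case $r\ge n/2$, a contradiction. $\square$

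System (1) has size $n$, and a function value is added to it by a single equation. The worst-case size in (a) and (b) therefore lies between $n/2$ and $n$. Part (c) shows that the linear size of the logarithmic models of Vielma and Nemhauser (2011) is also of optimal order in the worst case.

EXAMPLE 1. In (1) the slacks are $\lambda_1,\dots,\lambda_n$, and $F_j$ is the single point with $\lambda_j=1$. The visit to $F_j$ splits the marked block $\{j\}$ from the last block of the chain. The final chain is $(\{n\},\{n-1\},\dots,\{1\})$, which exhibits all $n$ inequalities. Step 4 is never needed here. It is needed for representations that try to use the same inequalities at several scales.

## 3. Locally Ideal Representations of Products of Discrete Functions

We will choose factors whose product runs through a geometric progression. Such values grow too slowly for (6), so a second argument is required. It needs only a large fixed ratio between consecutive values, but it applies only to determined representations.

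This class contains (1) and the product linearization of Adams and Henry (2012). It is closed under adding valid inequalities. It is also closed under adding variables that are forced to equal products of existing variables whenever $\boldsymbol u$ is binary.

**THEOREM 3.** *Let $n\ge2$ and $M=n^{n^2}$. Suppose that $\theta_1>0$ and $\theta_j\ge M\theta_{j-1}$ for $j=2,\dots,n$. Then every determined, locally ideal representation of $\{\theta_1,\dots,\theta_n\}$ has size at least $n/2$.*

This time we visit the values in increasing order. At each value, either one slack becomes approximately expressible through the others, or two groups of slacks become approximately proportional.

*Proof of Theorem 3.* Let $Q$ be such a representation, of size $r$ with $2r\le n-1$. A recession direction would leave $\boldsymbol u$ unchanged, so $Q$ is a polytope. Put $C=r+1$ and note that

$$
M>C^{r(2r+1)}. \tag{8}
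$$

Choose a point $\rho_j\in Q$ with $x=\theta_j$ and $\boldsymbol u$ binary. It is the only point with that binary vector, so it is an extreme point. The corresponding function $d_j$ from (7) lies in $[0,r]$ on $Q$, vanishes at $\rho_j$, and is at least 1 at every other extreme point.

Add the constant function $s_0=1$ to the list of slacks. For $i=0,\dots,r$ and $t,l\in\{1,\dots,n\}$ define

$$
N_i^t=\max_{j\le t}s_i(\rho_j),\qquad \pi_i^t(l)=\max\{s_i(\rho_l),N_i^t\}.
$$

In particular $\pi_i^t(1)=N_i^t$. Inequalities between the functions $\pi_i^t$ are meant to hold for every $l$.

*Step 1: A relation at each record.* Suppose that $g\ge1$ and $s_g(\rho_j)=N_g^j=\Lambda>0$. The affine function $s_g+\Lambda(d_j-1)$ is nonnegative at every extreme point and vanishes at $\rho_j$. By Farkas' lemma it is a nonnegative combination of slacks that vanish at $\rho_j$. Thus

$$
s_g+\Lambda d_j=\sum_{i=0}^r w_is_i, \tag{9}
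$$

where $w_0=\Lambda$, all $w_i\ge0$, and $s_i(\rho_j)=0$ whenever $i\ge1$ and $w_i>0$.

At every point of $Q$, (9) gives

$$
s_g\le C\max_iw_is_i\qquad\text{and}\qquad \max_iw_is_i\le C\max\{s_g,\Lambda\}.
$$

Taking maxima over the points $\rho_1,\dots,\rho_t,\rho_l$ yields

$$
C^{-1}\pi_g^t\le\max_i w_i\pi_i^t\le C\pi_g^t\qquad\text{for all }t\ge j. \tag{10}
$$

*Step 2: Retired indices.* We build a weighted directed graph on $\{0,\dots,r\}$, initially without arcs. To *retire* $g$ at time $j$ means to add an arc $g\to i$ of weight $w_i$ for each positive coefficient in (9). An index is retired at most once, and 0 is never retired.

The weight of a path or cycle is the product of its arc weights. We maintain the property that every simple cycle has weight less than $C^{-r}$.

Let $t$ be at least as large as all retirement times so far. By the right inequality of (10), a simple path of weight $\omega$ from $i$ to $g$ satisfies

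$$
\omega\,\pi_g^t\le C^r\pi_i^t. \tag{11}
$$

Conversely, suppose that $\pi_i^t(l)>0$. Then there is a simple path, possibly empty, from $i$ to an unretired index $g$, whose weight $\omega$ satisfies

$$
\omega\,\pi_g^t(l)\ge C^{-r}\pi_i^t(l). \tag{12}
$$

To find it, start at $i$ and leave each retired index along an arc that attains the maximum in (10) at $l$. Each step loses a factor of at most $C$. A repeated index would give a simple cycle of weight at least $C^{-r}$. The walk therefore reaches an unretired index within $r$ steps.

*Step 3: An unretired slack grows.* We process $j=2,\dots,n$ in order. Since $x\ge0$ on $Q$, we have $x=\sum_{i=0}^rc_is_i$ with $c_i\ge0$. Some $i$ has $c_is_i(\rho_j)\ge\theta_j/C$, whereas $c_iN_i^{j-1}\le\theta_{j-1}$. Hence $s_i(\rho_j)$ is positive and at least $(M/C)N_i^{j-1}$.

Apply (12) with $t=j-1$ and $l=j$, and apply (11) to the same path at $l=1$. We obtain an unretired $g$ with

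$$
\pi_g^{j-1}(j)>0,\qquad \pi_g^{j-1}(j)\ge MC^{-2r-1}N_g^{j-1}. \tag{13}
$$

The factor $MC^{-2r-1}$ exceeds 1 by (8). It follows that $g\ne0$ and $s_g(\rho_j)=N_g^j>0$, so Step 1 applies to $g$.

*Step 4: Retire or link.* If retiring $g$ preserves the cycle property, retire it.

Otherwise leave the graph unchanged. Retiring $g$ would have created a simple cycle of weight at least $C^{-r}$. That cycle consists of a new arc $g\to i$ and a path of old arcs from $i$ to $g$. If the path has weight $\omega$, then $w_i\omega\ge C^{-r}$. Since 0 has no outgoing arcs, $i\ge1$. Therefore $s_i(\rho_j)=0$ and $i\ne g$. By (10) and (11),

$$
C^{-2r}\pi_g^t\le w_i\pi_i^t\le C\pi_g^t\qquad\text{for all }t\ge j. \tag{14}
$$

In particular $N_g^t$ and $N_i^t$ are positive for $t\ge j$. Record an undirected *link* between $g$ and $i$.

*Step 5: The links form a forest.* Suppose that $g$ and $i$ were already joined by a path of at most $r-1$ earlier links. For each index $a$ on this path the ratio

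$$
\gamma_a=\pi_a^{j-1}(j)\big/\pi_a^{j-1}(1)
$$

is defined. By (14), the ratios at the two ends of a link differ by a factor of at most $C^{2r+1}$. Also $\gamma_i=1$, because $s_i(\rho_j)=0$. Together with (13) this gives

$$
MC^{-2r-1}\le\gamma_g\le C^{(2r+1)(r-1)},
$$

contrary to (8).

There are thus at most $r-1$ links and at most $r$ retirements. Each of the $n-1$ rounds produces one or the other. Hence $n\le2r$, a contradiction. $\square$

**COROLLARY 1.** *Let $n_1,\dots,n_m\ge2$ and $N=n_1\cdots n_m$. On any domains of sizes $n_1,\dots,n_m$ there are positive integer-valued functions $f_1,\dots,f_m$ such that every determined, locally ideal representation of the graph of $\prod_\ell f_\ell(x_\ell)$ has size at least $N/2$. Size $N$ suffices for all functions.*

*Proof of Corollary 1.* Let $M=N^{N^2}$, and let $f_\ell$ take the values

$$
M^{\,a\,n_1\cdots n_{\ell-1}},\qquad a=0,\dots,n_\ell-1.
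$$

By mixed-radix expansion of the exponent, the product takes exactly the values $1,M,\dots,M^{N-1}$. A representation of its graph is also a representation of this set of values, with the $x_\ell$ regarded as auxiliary variables. Theorem 3 gives the lower bound. For the upper bound, apply (1) to the $N$ points of the graph. $\square$

EXAMPLE 2. Let each $x_\ell$ be binary, put $N=2^m$ and $M=N^{N^2}$, and consider

$$
y=\prod_{\ell=1}^m\Bigl(1+\bigl(M^{2^{\ell-1}}-1\bigr)x_\ell\Bigr).
$$

The Adams–Henry linearization of this product has $O(m)$ inequalities. Any locally ideal system obtained from it by adding cuts and product variables has at least $2^{m-1}$. For two factors with $n$ values each, the corresponding worst-case sizes are $O(n)$ and at least $n^2/2$.

## 4. Comparisons with Other Methods

The bounds above depend on a condition at every extreme point of the relaxation. The next two subsections show what changes when that condition is dropped.

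### 4.1. Representations That Are Not Locally Ideal

Without local idealness, size $O(\sqrt n)$ suffices for every $S$. The construction is the familiar splitting of a table into rows and columns, used for subsets of the cube by Hrubeš and Talebanfard (2021). We include it only for comparison.

Let $b=\lceil\sqrt n\rceil$, and arrange $S$ in a $b\times b$ array $(\theta_{pt})$, repeating entries if necessary. Use two copies of the multiplier system in (1), so that $\boldsymbol\mu$ selects a row and $\boldsymbol\lambda$ selects a column. Then impose

$$
\Bigl|x-\sum_{t=1}^b\theta_{pt}\lambda_t\Bigr|\le(\theta_n-\theta_1)(1-\mu_p),\qquad p=1,\dots,b.
$$

The constraint of the selected row fixes $x$, and the other constraints then hold. This representation is determined and has size $4b$. For the sets of Theorem 2(a), local idealness therefore costs a factor of order at least $\sqrt n$.

### 4.2. Extended Formulations with Hidden Vertices

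An *extension* of a polytope $P$ is a polyhedron that projects onto $P$. The least size of an extension is the *extension complexity* $\operatorname{xc}(P)$. An extreme point of an extension is *hidden* if it does not project to an extreme point of $P$. Pashkovich and Weltge (2015) proved that every smallest extension of a heptagon in general position has a hidden vertex. Theorem 1 shows that forbidding hidden vertices can nearly square the size.

We use the factorization theorem of Yannakakis (1991). The *slack matrix* of a description of $P$ lists the slack of each inequality at each extreme point. If this matrix is a sum of $q$ nonnegative matrices of rank one, then $\operatorname{xc}(P)\le q$. Our factorization follows an idea of Shitov (2014), developed further by Kwan et al. (2022), in which weighted rank-one terms are shared among groups of vertices.

**THEOREM 4.** *Let $k\ge4$ and $n=4^{k-1}$. There is a polytope $P\subset\mathbb R^{2k+1}$ with $\operatorname{xc}(P)=O(\sqrt n\log n)$ such that every polytope that projects onto $P$ without hidden vertices has at least $n/2$ facets.*

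*Proof of Theorem 4.* Let $O$ be the set of the $b=\sqrt n$ vectors of odd weight in $\{0,1\}^k$, in any order. Assign the numbers $\theta_j=2^{n^{2j}}$ to the pairs $(p,t)\in O\times O$ in lexicographic order, and write them as $\theta_{pt}$. Define $f(p,t)=\theta_{pt}$ on $O\times O$, and $f=0$ on the rest of $\{0,1\}^{2k}$. Let $\delta$ denote $\ell_1$ distance, put $Y=2\theta_n$, and set

$$
P=\bigl\{(\boldsymbol u,y)\in[0,1]^{2k}\times[0,Y]:\ y\ge f(\boldsymbol w)\bigl(1-\delta(\boldsymbol u,\boldsymbol w)\bigr)\text{ for all }\boldsymbol w\in O\times O\bigr\}.
$$

For binary $\boldsymbol w$, the function $\delta(\cdot,\boldsymbol w)$ is affine on the cube.

*Extreme points.* The cube is the union of the convex hull of its odd vertices and the corner simplices $\{\delta(\boldsymbol u,\boldsymbol w)\le1\}$ at its even vertices $\boldsymbol w$ (Jeroslow 1975). The members of $O\times O$ are even, and distinct even vertices are at distance at least 2. The lower boundary of $P$ is therefore affine on each of these cells. Since the cells have binary vertices, the extreme points of $P$ are the points $(\boldsymbol v,f(\boldsymbol v))$ and $(\boldsymbol v,Y)$ with $\boldsymbol v$ binary.

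*Lower bound.* Let $\boldsymbol w_j$ be the vector with $f(\boldsymbol w_j)=\theta_j$. The function

$$
2\delta(\boldsymbol u,\boldsymbol w_j)+\frac{y-\theta_j}{Y-\theta_j}
$$

vanishes at $(\boldsymbol w_j,\theta_j)$. At every other extreme point of $P$ it lies between 1 and $4k+1\le n$. In an extension without hidden vertices, the extreme points that project to $(\boldsymbol w_j,\theta_j)$ therefore span an isolated set. Theorem 1 gives the bound $n/2$.

*Upper bound.* The bounds on $\boldsymbol u$ and $y$ need $O(k)$ rank-one terms. Divide the inequality for $\boldsymbol w=(q,s)$ by $\theta_{qs}$, and put $\alpha=1/\theta_{qs}$. Its slack at an extreme point $((p,t),y)$ is

$$
Z=\alpha y-1+\delta(p,q)+\delta(t,s).
$$

We treat three kinds of extreme points separately.

If $y=Y$, then $\alpha y-1\ge0$. Splitting the distances by coordinate gives $O(k)$ terms.

If $y=0$, then $p$ or $t$ is even. For even $p$, write $Z=[\delta(p,q)-1]+\delta(t,s)$. Both parts are nonnegative. The first depends on the inequality only through $q$, and the second only through $s$, so $2b$ terms suffice. The case of even $t$ is symmetric.

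It remains to treat $(p,t)\in O\times O$ with $y=\theta_{pt}$. Identify the rows $p$ with $1,\dots,b$, and let $\theta_p^-$ and $\theta_p^+$ be the least and greatest entries of row $p$. Put

$$
\omega_{pt}=\prod_{a\le p}\frac{2k\,\theta_{at}}{\theta_a^-},\qquad
\kappa=\frac{\omega_{pt}}{\omega_{qt}},\qquad
Z_1=\kappa\,\bigl(\alpha\theta_{qt}-1+\delta(t,s)\bigr).
$$

The last bracket is zero for $t=s$ and positive otherwise. For fixed $t$, the entry $Z_1$ is the product of $\omega_{pt}$ and a nonnegative function of $(q,s)$. So $Z_1$ needs $b$ terms.

Let $Z_2=Z-Z_1$. It vanishes when $p=q$. For fixed $q$ and $(p,t)$, regard $Z_2$ as an affine function of independent variables $(s,\alpha)$ on the box

$$
[0,1]^k\times[1/\theta_q^+,\,1/\theta_q^-].
$$

When $p\ne q$ the two odd vectors are at distance at least 2, so on this box

$$
Z_2\ge\alpha\theta_{pt}+1-\kappa(\alpha\theta_{qt}+k).
$$

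If $p<q$, then $\kappa\le\theta_q^-/(2k\theta_{qt})$, and hence $\kappa(\alpha\theta_{qt}+k)\le1$.

If $p>q$, we use that consecutive values $\theta_j$ have ratio at least $2k(k+1)$. This gives

$$
\kappa=\frac{2k\,\theta_{pt}}{\theta_{q+1}^-}\prod_{q<a<p}\frac{2k\,\theta_{at}}{\theta_{a+1}^-}\le\frac{2k\,\theta_{pt}}{\theta_{q+1}^-},
$$

and therefore $\kappa(\alpha\theta_{qt}+k)\le\kappa\alpha(k+1)\theta_q^+\le\alpha\theta_{pt}$.

Thus $Z_2$ is nonnegative on the box. It is consequently a nonnegative combination of the slacks of the $2k+2$ facets of the box, with coefficients that depend only on $q$ and $(p,t)$. This uses $2k+2$ terms for each $q$. The total number of terms is $O(kb)=O(\sqrt n\log n)$. $\square$

## 5. Conclusions

In the worst case, a locally ideal mixed 0-1 representation of an $n$-valued variable needs a number of inequalities proportional to $n$. No choice of encoding or auxiliary variables improves on the Adams–Henry system by more than a factor of two for all data. Among determined representations, the loss of local idealness in their product linearization is likewise unavoidable unless the size grows to half the number of all combinations. Table 1 collects the bounds.

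**Table 1.** Worst-case number of inequalities in a locally ideal representation.

| Set represented | Class | Lower bound | Upper bound |
|---|---|---|---|
| Variable with $n$ values, or a function of it | All | $n/2$ | $n$ |
| Graph of a piecewise linear function with $2n-1$ pieces | All | $n/2$ | $O(n)$ |
| Product of $m$ functions, $N=n_1\cdots n_m$ | Determined | $N/2$ | $N$ |

These bounds apply to every modeling method that is required to work for arbitrary data, but they do not say that typical data are hard. The integers in Theorem 2 have exponentially many digits, and those in Theorem 3 can be taken to have $O(n^3\log n)$ digits. Formulations with general integer variables are not covered.

Three questions remain open:

1. Can $n/2$ be replaced by $n$?
2. Does Corollary 1 hold for representations that are not determined?
3. Does a linear lower bound hold for algebraically independent values, or for integers of polynomial magnitude?
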